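# The accuracy threshold of auxiliary problems for weakly monotone equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convexity of an equilibrium bifunction in one argument can make up for weak monotonicity, or for weak concavity in the other argument. This paper studies what can be guaranteed when the compensation falls short by δ > 0 and the feasible set lies in a ball of radius R of a Hilbert space. The accuracy of a point is measured by the smallest linear perturbation that makes it a solution. We prove that there is a sharp threshold κδR, where κ is a universal constant with 1/2 ≤ κ ≤ 2/3. Any accuracy above it is reached by solving a number of strongly monotone auxiliary problems that does not depend on the dimension. Below it, approximate solutions may fail to exist in infinite dimension, and deterministic methods in ℝⁿ need Ω(n) oracle calls. The constant κ equals the initial slope of Goebel's minimal displacement function of Hilbert space; its exact value is not determined. The lower bound comes from an explicit variational inequality in ℓ₂. The same example gives a retraction of the infinite-dimensional Hilbert ball onto its sphere with Lipschitz constant below 7, whereas the best earlier bound known to us is 28.99.

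**Keywords:** Equilibrium problem; auxiliary problem; weak monotonicity; oracle complexity; minimal displacement; Lipschitz retraction.

**AMS Subject Classification:** 90C33; 47H05; 47H09; 90C60.

## 1. Introduction

Most methods for equilibria replace the given problem by auxiliary problems with stronger convexity or monotonicity properties. This paper is about the limits of that approach. We consider the equilibrium problem

$$\text{find } x^*\in C \ \text{ s.t. }\ f(x^*,y)\ge 0,\qquad\forall\,y\in C, \tag{EP}$$

where $C$ is a nonempty closed convex subset of a real Hilbert space $H$ and $f(x,x)=0$. Its regularized auxiliary problems are

$$\text{find } x\in C\ \text{ s.t. }\ f(x,y)+\lambda\langle x-u,y-x\rangle\ge0,\qquad\forall\,y\in C. \tag{$AP_{\lambda,u}$}$$

Bigi and Passacantando [1] showed that convexity can be traded for monotonicity or concavity. Suppose that $H=\mathbb R^n$ and that $f(x,\cdot)$ is $\tau$-convex with $\tau\ge0$. Under mild continuity assumptions, (EP) has a unique solution and its gap functions give error bounds in two cases: $f$ is $\mu$-monotone with $\tau+\mu>0$, or $f(\cdot,y)$ is $\gamma$-concave with $\tau+\gamma>0$. We ask what remains when these sums are negative, that is, when there is a *deficit*

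$$\delta=-(\tau+\mu)>0\qquad\text{or}\qquad\delta=-(\tau+\gamma)/2>0 .$$

Convergence results in this range usually assume that the Minty problem has a solution (see, for instance, [2–4]). Without such an assumption, high accuracy is as hard as computing Brouwer fixed points [5, 6]. This is so even for quadratic variational inequalities on the Euclidean ball [7]. On the other hand, if $C$ lies in a ball of radius $R$, a single Tikhonov regularization gives an error of about $\delta R$. The question is how much better one can do with an effort that does not grow with the dimension.

The answer is tied to the *minimal displacement problem* posed by Goebel in 1973 [8]. Let $B$ be the closed unit ball of an infinite-dimensional Hilbert space, and for $k\ge1$ set

$$\psi_H(k)=\sup\Big\{\inf_{x\in B}\|x-Tx\|\ :\ T:B\to B\text{ is }k\text{-Lipschitz}\Big\}.$$

Goebel proved $\psi_H(k)\le(k-1)/\sqrt{k(k+1)}$, so the right derivative at 1 satisfies $\psi_H'(1)\le1/\sqrt2$. It is also known that $\psi_H(k)>0$ for $k>1$, and that $B$ admits a Lipschitz retraction onto its sphere [9–11]. However, the known constructions stay far from Goebel's bound (see [12]). The infimum $k_0(H)$ of the Lipschitz constants of such retractions exceeds 4.5 [12], and the best upper bound we know of is 28.99 [13].

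For feasible sets contained in a ball of radius $R$, we prove that the best accuracy achievable independently of the dimension is exactly $\kappa\delta R$. The constant is the same under weak monotonicity and under weak concavity, and

$$\kappa=\psi_H'(1),\qquad \tfrac12\le\kappa\le\tfrac23 .$$

The main new ingredient is the example behind the lower bound. It also gives $k_0(H)<7$.

Section 2 relates the deficit to the auxiliary problems. Section 3 shows that $\kappa\delta R$ is the threshold both for the existence of approximate solutions and for their dimension-free computation. Section 4 bounds $\kappa$ and derives the consequences for minimal displacement and retractions.

## 2. Convexity, monotonicity and residuals

We use the parametric notions of [1]. A function $g$ is $\tau$-convex if $g-\tau\|\cdot\|^2/2$ is convex, and it is $\gamma$-concave if $-g$ is $\gamma$-convex. A bifunction $f$ is $\mu$-monotone on $C$ if $f(x,y)+f(y,x)\le-\mu\|y-x\|^2$ for all $x,y\in C$. The closed unit ball of the space at hand is always denoted by $B$.

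**Definition 1** Let $\delta,R>0$. Suppose that $C\subseteq RB$, that $f:H\times H\to\mathbb R$ is separately continuous, and that $f(x,\cdot)$ is $\tau$-convex on $C$ for all $x\in C$, where $\tau\ge0$. Then (EP) is a *$(\delta,R)$-problem* if one of the following conditions holds:

- **(A1)** $f$ is $\mu$-monotone on $C$ and $\tau+\mu=-\delta$;
- **(A2)** $f(\cdot,y)$ is $\gamma$-concave on $C$ for all $y\in C$ and $\tau+\gamma=-2\delta$.

**Definition 2** For $x\in C$ let

$$A(x)=\{g\in H: f(x,y)\ge\langle g,y-x\rangle\ \ \forall\,y\in C\},$$

and let $A(x)=\emptyset$ for $x\notin C$. The *residual* of $x$ is $r(x)=\inf\{\|g\|:g\in A(x)\}$.

Thus $r(x)$ is the size of the smallest linear perturbation of $f$ that makes $x$ a solution. If $f(x,\cdot)$ has gradient $F(x)$ at $x$, then $A(x)=F(x)+N_C(x)$, where $N_C$ is the normal cone. For $\alpha>-\tau$ we also consider the gap function

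$$\varphi_\alpha(x)=\max\{-f(x,y)-\alpha\|y-x\|^2/2\ :\ y\in C\}$$

and its unique maximizer $y_\alpha(x)$.

**PROPOSITION 2.1** *(Properties of $A$). Any $(\delta,R)$-problem has the following properties:*

*a) $\varphi_\alpha(x)\le r(x)^2/(2(\tau+\alpha))$ for any $x\in C$ and $\alpha>-\tau$;*

*b) $A+\delta I$ is monotone;*

*c) $(AP_{\lambda,u})$ has a unique solution for any $\lambda>\delta$ and $u\in H$, and $A+\delta I$ is maximal monotone.*

*Proof.* Let $x,y\in C$, $g\in A(x)$, $h=y-x$ and $z_t=x+th$ for $t\in(0,1)$.

a) By $\tau$-convexity, $t\langle g,h\rangle\le f(x,z_t)\le tf(x,y)-\tau t(1-t)\|h\|^2/2$. Dividing by $t$ and letting $t\downarrow0$ gives

$$f(x,y)\ge\langle g,h\rangle+\tau\|h\|^2/2. \tag{1}$$

The claim follows by maximizing $-\langle g,h\rangle-(\tau+\alpha)\|h\|^2/2$ over $h\in H$.

b) Let $g'\in A(y)$. Under (A1), adding (1) to its counterpart at $y$ gives $\langle g'-g,h\rangle\ge(\tau+\mu)\|h\|^2$. Under (A2),

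$$0=f(z_t,z_t)\ge(1-t)t\langle g,h\rangle+tf(y,z_t)+\gamma t(1-t)\|h\|^2/2 .$$

Dividing by $t$ and letting $t\downarrow 0$ gives $f(y,x)\le-\langle g,h\rangle-\gamma\|h\|^2/2$. Together with (1) at $y$, this yields $\langle g'-g,h\rangle\ge(\tau+\gamma)\|h\|^2/2$.

c) The bifunction $f(x,y)+\lambda\langle x-u,y-x\rangle-\tau\|y-x\|^2/2$ is convex and continuous in $y$, and $C$ is weakly compact. Under (A1) it is monotone and continuous in $x$, so it has an equilibrium by [14]. Under (A2) it is concave and continuous in $x$, hence weakly upper semicontinuous, so it has an equilibrium by Ky Fan's inequality [15].

Since $\tau\ge0$, this point solves $(AP_{\lambda,u})$, which means $\lambda(u-x)\in A(x)$. Uniqueness follows from b). Maximality follows because $A+\lambda I$ is onto. □

## 3. The accuracy threshold

For a maximal monotone operator $M$ with domain in $B$, set

$$d(M)=\inf\{\|x-p\|:p\in M(x)\}.$$

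**Definition 3** The constant $\kappa$ is the supremum of $d(M)$ over all such operators in all real Hilbert spaces.

A maximal monotone operator with bounded domain is onto [16, Chapter 21]. Taking $p=0$ shows $\kappa\le1$.

By Minty's parametrization (see [16]), these operators are exactly those with graph $\{(Ju,\,2u-Ju):u\in H\}$, where

$$J:H\to B\quad\text{and}\quad I-J\ \text{is nonexpansive}. \tag{2}$$

In these terms, $d(M)=2\inf_u\|u-Ju\|$.

**LEMMA 3.1** *Let $M$ be as above. On any infinite-dimensional Hilbert space there is a maximal monotone operator $M'$ with domain in $B$ and $d(M')\ge d(M)$.*

*Proof.* The smallest set that contains $0$ and is closed under $J$ and rational linear combinations is countable. Its closure $E$ is a separable subspace invariant under $J$. Identify $E$ with a subspace of the new space, and let $P$ be the orthogonal projection onto $E$. The decomposition $u-JPu=(Pu-JPu)+(u-Pu)$ is orthogonal. Hence $JP$ satisfies (2) and $2\|u-JPu\|\ge d(M)$ for all $u$. □

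**THEOREM 3.2** *(Approximate solutions).*

*a) Any $(\delta,R)$-problem satisfies $\inf_C r\le\kappa\delta R$.*

*b) Let $H$ be infinite-dimensional, $C=RB$, $\tau\ge0$ and $d<\kappa$. There are two $(\delta,R)$-problems with this $\tau$, one satisfying (A1) and one satisfying (A2), such that $F(x)=\nabla_yf(x,x)$ exists, is Lipschitz, and*

$$r(x)=\|F(x)\|\ge d\,\delta R,\qquad\forall\,x\in C.$$

*c) $\kappa(1-1/k)\le\psi_H(k)\le\kappa(k-1)$ for any $k>1$. In particular, $\kappa=\psi_H'(1)$.*

*Proof.* By rescaling $x$ and $f$ we may take $\delta=R=1$.

a) The operator $M=A+I$ is maximal monotone by Proposition 2.1, and $d(M)=\inf_Cr$.

b) By Lemma 3.1 we can choose $M$ on $H$ and $\eta>0$ with $d(M)/(1+\eta)>d$. The map

$$Tx=(I+\eta M)^{-1}\big((1+\eta)x\big)$$

is $(1+\eta)$-Lipschitz and takes values in $B$. The vector $p=((1+\eta)x-Tx)/\eta$ belongs to $M(Tx)$, and $p-Tx=(1+\eta)(x-Tx)/\eta$. Therefore

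$$\|x-Tx\|\ge\frac{\eta}{1+\eta}\,d(M),\qquad\forall\,x\in H. \tag{3}$$

Set $F=(I-T)/\eta$. Then $F+I$ is monotone and $\|F(x)\|>d$. On the unit sphere $\langle F(x),x\rangle\ge0$, so $F(x)$ is the element of least norm in $F(x)+N_B(x)$. Hence

$$f(x,y)=\langle F(x),y-x\rangle+\tau\|y-x\|^2/2 \tag{4}$$

satisfies (A1) and has the required residual.

For (A2) we use a saddle function in the manner of Krauss [17]. Put $\tilde F=F+I$ and

$$g(x,y)=\sup\sum_i t_i\langle\tilde F(z_i),y-z_i\rangle,$$

where the supremum is over all finite convex combinations $\sum_it_iz_i=x$. This function is concave in $x$ and convex in $y$. By monotonicity,

$$\langle\tilde F(x),y-x\rangle\le g(x,y)\le\langle\tilde F(y),y-x\rangle .$$

Thus $g$ is locally bounded, hence separately continuous, and $\nabla_yg(x,x)=\tilde F(x)$. The bifunction $g(x,y)-\langle x,y-x\rangle+\tau\|y-x\|^2/2$ satisfies (A2) and has diagonal gradient $F$.

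c) The lower bound follows from (3) with $\eta=k-1$. For the upper bound, let $T:B\to B$ be $k$-Lipschitz, and extend it to $H$ through the projection onto $B$. The bifunction $\langle x-Tx,y-x\rangle$ defines a $(k-1,1)$-problem on $B$. As in b), its residual is $\|x-Tx\|$, so a) applies. □

The same constant governs the gap functions of [1] when the deficit is small compared with $\tau+\alpha$.

**COROLLARY 3.3** *(Gap functions). Fix $\tau\ge0$ and $\alpha>-\tau$. The supremum of $\inf_C\varphi_\alpha$ over all $(\delta,R)$-problems with this $\tau$ lies between*

$$\Big(1+\frac{\delta}{\tau+\alpha}\Big)^{-2}\frac{(\kappa\delta R)^2}{2(\tau+\alpha)}\qquad\text{and}\qquad\frac{(\kappa\delta R)^2}{2(\tau+\alpha)} .$$

*Proof.* The upper bound follows from Proposition 2.1 a) and Theorem 3.2 a). For the lower bound, rescale so that $\delta=R=1$ and use (4) with $\eta=1/(\tau+\alpha)$. The unconstrained maximizer in $\varphi_\alpha(x)$ is $x-\eta F(x)=Tx$, which lies in $B$. Hence $\varphi_\alpha(x)=\|F(x)\|^2/(2(\tau+\alpha))$, and (3) gives the claim. □

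### 3.1. *Dimension-free methods*

In $\mathbb R^n$ the issue is no longer whether approximate solutions exist but how costly they are to find. One fixed method turns out to reach every accuracy above the threshold.

List the finitely supported rational sequences as $c^1,c^2,\dots$, in such a way that $c^k_j=0$ for $j\ge k$. This is possible by inserting copies of the zero sequence. For $k=1,2,\dots$ set

$$u^k=\sum_{j<k}c^k_jx^j,\qquad x^k=\text{the solution of }(AP_{2\delta,u^k}). \tag{5}$$

Each iterate comes with the computable estimate $r(x^k)\le2\delta\|u^k-x^k\|$.

For the lower bounds, an *oracle call* submits a vector $u$ and asks for one of the following:

- the solution of $(AP_{\lambda,u})$ for a chosen $\lambda>\delta$;
- the pair $y_\alpha(u),\varphi_\alpha(u)$ for a chosen $\alpha>-\tau$, where $u\in C$;
- the gradient $\nabla_yf(u,u)$, where $u\in C$.

**THEOREM 3.4** *(Sharp threshold).*

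*a) For any $\varepsilon>0$ there is an $N$, depending only on $\varepsilon$, such that on every $(\delta,R)$-problem the method (5) satisfies*

$$\min_{k\le N}2\delta\|u^k-x^k\|\le(\kappa+\varepsilon)\delta R.$$

*b) Let $d<\kappa$, $\tau\ge0$ and $n\ge2N+2$. For any deterministic method that makes $N$ oracle calls, there is a $(\delta,R)$-problem on $C=RB\subset\mathbb R^n$ on which its output has residual at least $d\,\delta R$. The problem has the prescribed $\tau$ and can be chosen to satisfy either (A1) or (A2).*

*c) Let $d<\kappa$, $\tau\ge0$ and $N$ be given, and let $n$ be large enough. For any randomized method that makes $N$ gradient calls, there is a $(\delta,R)$-problem on $C=RB\subset\mathbb R^n$, with this $\tau$ and satisfying (A1), on which its output has residual at least $d\,\delta R$ with probability at least $1/2$.*

*Proof.* Take $\delta=R=1$.

a) The solution of $(AP_{2,u})$ is $Ju$, where $J$ is the map (2) associated with $A+I$. Suppose that for every $N$ some problem has $2\|u^k-x^k\|>\kappa+\varepsilon$ for all $k\le N$.

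All inner products $\langle x^i,x^j\rangle$ lie in $[-1,1]$. By a diagonal argument, they all converge along a subsequence of these problems. The limit is a positive semidefinite kernel, hence the Gram matrix of vectors $\bar x^k$ whose span is dense in some Hilbert space $\bar H$. Put $\bar u^k=\sum_jc_j^k\bar x^j$. The inequalities

$$\|\bar x^k\|\le1,\qquad\|(\bar u^k-\bar x^k)-(\bar u^l-\bar x^l)\|\le\|\bar u^k-\bar u^l\|,\qquad2\|\bar u^k-\bar x^k\|\ge\kappa+\varepsilon$$

hold because each involves only finitely many inner products.

The vectors $\bar u^k$ are dense in $\bar H$. Hence $\bar u^k\mapsto\bar x^k$ is well defined and extends by continuity to a map that satisfies (2). Its operator has $d(M)\ge\kappa+\varepsilon$, which contradicts the definition of $\kappa$.

b) We use a resisting oracle as in [18]. Take either bifunction $f$ of Theorem 3.2 b) on $\ell_2$, and count the output as one more gradient call. We maintain a linear isometry $U$ from a subspace of $\mathbb R^n$ into $\ell_2$.

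Given a query $u$, first extend $U$ so that $u$ is in its domain. Then compute the answer for $f$ at $Uu$, extend $U$ so that the answer vector is in its range, and return the preimage. Each call uses at most two new dimensions, so $n\ge 2N+2$ is enough.

At the end, extend $U$ to $\mathbb R^n$ and let $f_n(x,y)=f(Ux,Uy)$. This bifunction has the same moduli as $f$. Every answer vector lies in the range of $U$, so every returned answer is correct for $f_n$. At the output $x$, the gradient $U^*F(Ux)$ has norm $\|F(Ux)\|\ge d$. Its inner product with $x$ is nonnegative if $\|x\|=1$. Hence $r(x)\ge d$.

c) We use a random embedding as in [19]. Take the map $T$ from the proof of Theorem 3.2 b), so that $\inf_x\|x-Tx\|>\eta d$. Count the output as call number $K=N+1$, and fix a small $\theta>0$. By compactness there are finite-dimensional subspaces $\{0\}=E_0\subseteq\dots\subseteq E_K$ of $\ell_2$ with

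$$\operatorname{dist}(Tx,E_t)\le\theta,\qquad\forall\,x\in B\cap E_{t-1}.$$

Let $P_t$ be the orthogonal projection onto $E_t\cap E_{t-1}^\perp$, and let $Qx=\sum_t(1-\theta/\|P_tx\|)_+P_tx$, with zero blocks left at zero. This blockwise soft thresholding is nonexpansive and maps $B$ into $B$.

For a uniformly random linear isometry $U:E_K\to\mathbb R^n$, put $T_U=UQTQU^*$. It is $(1+\eta)$-Lipschitz with values in $B$. Use (4) with $F=(I-T_U)/\eta$, so that $r=\|F\|$.

Call $x\in B$ *$t$-good* if $\|P_jU^*x\|\le\theta$ for all $j\ge t$. For such a point, $z=QU^*x$ lies in $E_{t-1}$ and $QTz$ lies in $E_t$. Moreover, if $\theta$ is small enough,

$$\|x-T_Ux\|\ge\|U^*x-QTz\|\ge\|z-Tz\|-(2\sqrt K+1)\theta\ge\eta d .$$

Consider a modified run in which call $t$ is answered with $U^*x$ replaced by its projection onto $E_{t-1}$. In this run, query $t$ depends only on the random choices of the method and on $U|_{E_{t-1}}$. Conditionally on these, the expectation of $\sum_{j\ge t}\|P_jU^*x\|^2$ is at most $\dim E_K/(n-\dim E_K)$.

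By Markov's inequality, for large $n$, with probability at least $1/2$ query $t$ is $t$-good for every $t$. On this event the modified run coincides with the true one and the output has residual at least $d$. Averaging gives a fixed $U$ with the stated property. □

Notice that the proof of a) is a compactness argument and gives no explicit bound on $N$.

## 4. The size of the threshold

### 4.1. *A problem with no approximate solutions*

The example combines two mechanisms. The first is a shift with a source term, as in Kakutani's fixed point free map [20]. The shift rules out vectors concentrated on few coordinates, but it hardly moves vectors that are spread out.

The second mechanism damps each coordinate at a rate that depends on the squared norm of the later coordinates. It remains effective however much a vector is spread. Cumulative mass was already used, through a sharp cut-off, in the $L^2(0,1)$ construction of Goebel and Komorowski (see [12]). The new point is that a gradual damping can be *monotone*, with enough slack to absorb the source term.

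For $s\in[0,1]$ define

$$\omega(s)=\tfrac65s+\tfrac{21}{20}\big(s-\tfrac12\big)_+,\qquad b(s)=\tfrac35\big(\tfrac34-s\big)_+ .$$

The slopes of $\omega$ are $6/5$ and $9/4$. Fix $L\ge1$. For $x=(x_0,x_1,\dots)$ in the unit ball of $\ell_2$, put

$$m_t=\sum_{j\ge t}x_j^2\quad(t\ge0),\qquad x_{-1}=b(\|x\|^2)/\sqrt L,$$

and define, for $t\ge0$,

$$G(x)_t=x_t\int_0^1\omega(m_{t+1}+\theta x_t^2)\,d\theta,\qquad D(x)_t=L(x_t-x_{t-1}).$$

Both maps are Lipschitz on $B$. Indeed, $\omega$ and $b$ are bounded and Lipschitz, and their arguments are 2-Lipschitz functions of $x$.

**LEMMA 4.1** *The map $G+D$ is monotone on $B$.*

*Proof.* Define $q(s)=6/5$ on $[0,1/2]$, and

$$q(s)=\frac94-\Big(\frac{20}{21}-\frac49\log\frac{\omega(s)}{\omega(1/2)}\Big)^{-1},\qquad s\in[1/2,1].$$

The logarithm equals $\log(31/16)<2/3$ at $s=3/4$, and $\log(23/8)<9/8$ at $s=1$. Hence $q$ is Lipschitz and nonincreasing, with

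$$q(3/4)>\tfrac94-\tfrac{189}{124}>\tfrac{18}{25},\qquad q(1)>\tfrac94-\tfrac{42}{19}>0.$$

These bounds and a direct differentiation show that, away from the break points,

$$q\ge2(b')^2,\qquad\omega q'=-(\omega'-q)^2. \tag{6}$$

Let $x,y\in B$, $h=y-x$ and $x^\theta=x+\theta h$. Let $\xi$ and $\zeta$ be the step functions on $[0,\infty)$ equal to $x^\theta_t$ and $h_t$ on $[t,t+1)$, and put

$$m(\sigma)=\int_\sigma^\infty\xi^2,\qquad S(\sigma)=\int_\sigma^\infty\xi\zeta .$$

Then $\langle G(x^\theta),h\rangle=\int_0^\infty\omega(m)\xi\zeta$ and $\partial_\theta m=2S$. By Fubini's theorem,

$$\langle G(y)-G(x),h\rangle=\int_0^1\mathcal Q(\theta)\,d\theta,\qquad \mathcal Q(\theta)=\int_0^\infty\big[\omega(m)\zeta^2+2\omega'(m)S\xi\zeta\big].$$

The values assigned to $\omega'$ and $q'$ at $1/2$ are irrelevant, since $\xi=0$ almost everywhere on $\{m=1/2\}$. Integrating the derivative of $q(m)S^2$ with respect to $\sigma$ gives

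$$q(m(0))S(0)^2=\int_0^\infty\big[q'(m)\xi^2S^2+2q(m)S\xi\zeta\big].$$

Therefore, with $\omega$, $q$ and their derivatives evaluated at $m$,

$$\mathcal Q(\theta)-q(m(0))S(0)^2=\int_0^\infty\big[\omega\zeta^2+2(\omega'-q)\zeta\,\xi S-q'(\xi S)^2\big].$$

The integrand is a quadratic form in $(\zeta,\xi S)$. Its diagonal entries are nonnegative and its determinant vanishes by (6), so it is nonnegative. Since $m(0)=\|x^\theta\|^2$ and $S(0)=\langle x^\theta,h\rangle$, the first part of (6) gives

$$\mathcal Q(\theta)\ge\tfrac12\Big(\frac{d}{d\theta}\,b(\|x^\theta\|^2)\Big)^2\quad\text{for almost every }\theta.$$

Write $h_{-1}=y_{-1}-x_{-1}$. Jensen's inequality yields

$$\langle G(y)-G(x),h\rangle\ge\tfrac12\big(b(\|y\|^2)-b(\|x\|^2)\big)^2=\tfrac L2h_{-1}^2 .$$

On the other hand,

$$\langle D(y)-D(x),h\rangle=\tfrac L2\sum_{t\ge0}(h_t-h_{t-1})^2-\tfrac L2h_{-1}^2 .$$

Adding the last two relations proves the claim. □

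**THEOREM 4.2** *(Lower bound). Let $F=G+D-I$. If $L$ is large enough, then*

$$\operatorname{dist}\big(0,F(x)+N_B(x)\big)\ge1/2,\qquad\forall\,x\in B.$$

*Consequently, $\kappa\ge1/2$.*

*Proof.* Let $x\in B$, $s=\|x\|^2$ and $e=-F(x)-\nu x$, where $\nu\ge0$ and $\nu=0$ if $s<1$. Suppose that $\|e\|\le1/2$. Put

$$v=1-\nu-\omega,\qquad P(a)=\int_0^av,\qquad W_t=\sum_{j\ge t}e_jx_j .$$

Since $G(x)_jx_j=\int_{m_{j+1}}^{m_j}\omega$, summation gives

$$W_t=P(m_t)+\frac L2x_{t-1}^2-\frac1{2L}\sum_{j\ge t}D(x)_j^2,\qquad t\ge0. \tag{7}$$

If $s=1$, then $x_{-1}=0$, and (7) gives $-1/2\le W_0\le1-\nu$. Thus $\nu\le3/2$ in all cases, and $|v|\le3$ on $[0,1]$. It follows that $\|D(x)\|\le\|e\|+3\le4$. Hence (7) implies

$$W_t\ge P(m_t)-\frac8L,\qquad\Big|W_0-P(s)-\frac{b(s)^2}2\Big|\le\frac8L,\qquad\sup_tx_t^2\le\frac{23}L. \tag{8}$$

Let $w$ be a nonincreasing, $9/4$-Lipschitz function on $[0,1]$ with $|w|\le3$, and set $z_t=w(m_t)x_t$. Summation by parts gives

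$$\langle e,z\rangle=w(s)W_0+\sum_{t\ge1}\big(w(m_t)-w(m_{t-1})\big)W_t .$$

The coefficients in the last sum are nonnegative. We insert (8) and sum by parts again, obtaining

$$\langle e,z\rangle\ge\sum_{t\ge0}w(m_t)\int_{m_{t+1}}^{m_t}v+\frac{w(s)b(s)^2}{2}-O(1/L).$$

Here and below the implied constants are absolute. By (8), the points $m_t$ divide $[0,s]$ into intervals of length $O(1/L)$. Hence the last sum is $\int_0^swv+O(1/L)$, and $\|z\|^2=\int_0^sw^2+O(1/L)$. From $\|e\|^2\ge2\langle e,z\rangle-\|z\|^2$ we get

$$\|e\|^2\ge\int_0^s(2wv-w^2)+w(s)b(s)^2-O(1/L). \tag{9}$$

We now reach a contradiction in each of three cases, for $L$ larger than an absolute constant.

*Case $s\le1/2$.* Here

$$P(s)+b(s)^2/2=0.10125+0.73s-0.42s^2 .$$

Use $\sqrt s/2\le1/10+5s/8$ on $[0,1/4]$, and $\sqrt s/2\le3/20+5s/12$ on $[1/4,1/2]$. On each interval, the polynomial minus the affine bound is concave and exceeds $10^{-3}$ at both endpoints. By (8), $W_0>\sqrt s/2$ for large $L$. This contradicts $W_0\le\|e\|\sqrt s$.

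*Case $1/2<s<1$.* Here $\nu=0$. Taking $w=v_+$ in (9) gives

$$\|e\|^2\ge\int_0^{1/2}\big(1-\tfrac65a\big)^2da-O(1/L)=0.26-O(1/L)>\tfrac14 .$$

*Case $s=1$.* Here $b(s)=0$. We have $\int_0^1\omega=0.73125$ and $\int_0^1\omega^2=0.7884375$. Taking $w=v$ in (9) gives

$$\|e\|^2\ge\int_0^1\omega^2-\Big(\int_0^1\omega\Big)^2-O(1/L)\ge0.2537-O(1/L)>\tfrac14 .$$

This proves the first claim. Finally, extend $F$ to $\ell_2$ through the projection onto $B$. By Lemma 4.1, the bifunction $\langle F(x),y-x\rangle$ defines a $(1,1)$-problem on $B$, and its residual is at least $1/2$. Theorem 3.2 a) gives $\kappa\ge1/2$. □

### 4.2. *An upper bound*

Goebel's estimate compares two successive regularized solutions and gives $\kappa\le1/\sqrt2$. It can be improved by following the residual vector between two such solutions. That vector must go around a ball instead of crossing it. Length estimates on the sphere play a similar role in the lower bounds for $k_0(H)$ in [12].

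**THEOREM 4.3** *(Upper bound). $\kappa\le2/3$.*

*Proof.* Let $M$ be maximal monotone with domain in $B$ and $d=d(M)>0$. Divide both components of its graph by $d$. Now $\|x-p\|\ge1$ on the graph and the domain lies in $B/d$. It is enough to find a point of the domain with norm at least $3/2$.

Since $M$ is onto, the graph contains a pair $(x_0,0)$. Write $x_0=a_0e$ with $\|e\|=1$ and $a_0\ge1$. The graph also contains a pair $(x_1,p_1)$ with $p_1=\frac43e$. Let $a_1=\|x_1-p_1\|\ge1$, let $\vartheta$ be the angle between $x_1-p_1$ and $e$, and put $z=-\cos\vartheta$. Monotonicity gives

$$\langle x_1-x_0,p_1\rangle=\tfrac43\big(\tfrac43-a_0-a_1z\big)\ge0. \tag{10}$$

By Minty's parametrization, $V=x-p$ is a 2-Lipschitz function of $u=(x+p)/2$, defined on all of $H$. Let $u_i,V_i$ correspond to the two pairs. The image under $V$ of the segment $[u_0,u_1]$ is a curve of length at most $2\|u_1-u_0\|$. Since $\|V\|\ge1$, splitting its velocity into radial and angular parts shows that the length is at least $\sqrt{(a_1-a_0)^2+\vartheta^2}$. Therefore

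$$4\langle x_1-x_0,p_1\rangle=4\|u_1-u_0\|^2-\|V_1-V_0\|^2\ge\vartheta^2-2a_0a_1(1+z).$$

By (10), this reads

$$\vartheta^2\le\tfrac{64}9-\tfrac{16}3a_1z+a_0\big(2a_1+2a_1z-\tfrac{16}3\big). \tag{11}$$

Suppose that $\|x_1\|^2=\frac{16}9-\frac83a_1z+a_1^2<\frac94$, that is,

$$a_1z>\tfrac38\big(a_1^2-\tfrac{17}{36}\big). \tag{12}$$

By (10) we have $a_1z\le1/3$, so $a_1<7/6$. The coefficient of $a_0$ in (11) is then negative, and $a_0$ may be replaced by 1. Using (12) and $a_1\ge1$, we obtain

$$\vartheta^2<\tfrac{16}9+2a_1-\tfrac54\big(a_1^2-\tfrac{17}{36}\big)\le\tfrac{449}{144}<3.119 .$$

However, (12) also gives $z>19/96$. Hence $\vartheta>\pi/2+19/96$ and $\vartheta^2>3.128$, a contradiction. □

Theorems 3.4, 4.2 and 4.3 together show that a bounded number of auxiliary problems always reaches the residual $0.67\,\delta R$. No deterministic method with a dimension-free number of oracle calls can guarantee $0.49\,\delta R$.

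### 4.3. *Minimal displacement and retractions*

**COROLLARY 4.4** *Let $H$ be an infinite-dimensional real Hilbert space.*

*a) For any $k>1$,*

$$\max\Big\{\frac12\Big(1-\frac1k\Big),\ 1-\frac3k\Big\}\le\psi_H(k)\le\frac23(k-1).$$

*b) There is a retraction of $B$ onto the unit sphere with Lipschitz constant less than 7.*

*Proof.* By Theorem 4.2, Proposition 2.1 and Lemma 3.1, there is a map $J:H\to B$ such that $\Phi=I-J$ is nonexpansive and $\|\Phi\|\ge1/4$. The map $\Phi/\|\Phi\|$ is therefore 4-Lipschitz.

a) In view of Theorems 3.2 c), 4.2 and 4.3, only the bound $1-3/k$ needs a proof. For $x\in B$ put $u=kx/4$ and $Tx=-\Phi(u)/\|\Phi(u)\|$. This is a $k$-Lipschitz map of $B$ into itself. Since $u=\Phi(u)+Ju$,

$$\|x-Tx\|\ge\langle x-Tx,-Tx\rangle=1+\frac4k\,\frac{\langle u,\Phi(u)\rangle}{\|\Phi(u)\|}\ge1+\frac4k\big(\|\Phi(u)\|-1\big)\ge1-\frac3k .$$

b) Let $\ell(t)=e^{4t-5}/4$. The function $t-\ell(t)$ equals 1 at $t=5/4$, is strictly decreasing from there on, and is negative at $t=7/4$. Let $\rho\in(5/4,7/4)$ be its zero. Define $\chi=1$ on $[0,5/4]$ and $\chi(t)=t-\ell(t)$ on $[5/4,\rho]$, and set

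$$\Psi(u)=u-\chi(\|u\|)Ju,\qquad u\in\rho B.$$

On $\frac54B$ we have $\Psi=\Phi$. For any constant $c\in[0,1]$, the map $I-cJ=(1-c)I+c\Phi$ is nonexpansive. Hence, at a point of norm $t\ge5/4$, the pointwise Lipschitz constant of $\Psi$ is at most $1+|\chi'(t)|=4\ell(t)$. At the same point $\|\Psi\|\ge t-\chi(t)=\ell(t)$.

Thus $\Psi/\|\Psi\|$ has pointwise Lipschitz constant at most 4 throughout the convex set $\rho B$, so it is 4-Lipschitz there. The map $x\mapsto\Psi(\rho x)/\|\Psi(\rho x)\|$ sends $B$ to the unit sphere, fixes the sphere, and has Lipschitz constant at most $4\rho<7$. □

Goebel's upper bound equals $1-3/(2k)+O(k^{-2})$. Hence a) determines $1-\psi_H(k)$ asymptotically within a factor of two as $k\to\infty$. The upper bound in a) improves Goebel's when $k(k+1)<9/4$.

## 5. Conclusions

The trade-off of [1] has a quantitative continuation beyond the range in which it yields a unique solution. On sets of radius $R$,ct a deficit $\delta$ costs a residual of exactly $\kappa\delta R$ in the dimension-free worst case. The cost is the same whether the deficit comes from monotonicity or from concavity. Regularized auxiliary problems are enough to reach every accuracy above this level. Table 1 collects the resulting bounds.

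Table 1. Bounds in infinite-dimensional Hilbert space. The earlier bounds are the best ones known to us.

| Quantity | Earlier bounds | This paper |
|---|---|---|
| $\kappa=\psi_H'(1)$ | positive [11], at most $1/\sqrt2$ [8] | between $1/2$ and $2/3$ |
| $k(1-\psi_H(k))$ as $k\to\infty$ | at least $3/2+o(1)$ [8], bounded [10] | at most $3$ |
| $k_0(H)$ | above $4.5$ [12], at most $28.99$ [13] | below $7$ |

Three questions remain open. The first is the exact value of $\kappa$. The second is an explicit bound on the number of auxiliary problems in Theorem 3.4 a). The third is whether methods that use polynomially many calls in the dimension can go below $\kappa\delta R$, which Theorem 3.4 does not exclude.
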